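\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Cyclic Executions in the Conflict-based Model of\\
Lock-Free Data Structures: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the model of lock-free retry loops due to Atalar,
Renaud-Goud and Tsigas. Identical threads alternate between a parallel section
of constant length and a loop of unit-length retries, without hardware
conflicts. The main theorem on this model assumes that the length of the
parallel section is not an integer. It states that when a thread joins a cyclic
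execution with $f$ failures per success, the execution becomes cyclic again,
with $f$ or $f+1$ failures per success.

We give a short, self-contained proof. It rests on one observation: if the time
taken by successful retries is not counted, then the delay until the successful
thread succeeds again never increases from one success of the system to the
next.

Under the same assumptions, the proof also shows that the execution becomes
cyclic for all start times, and that adding $k$ threads at arbitrary times leads
to between $f$ and $f+k$ failures per success.
\end{abstract}

\section{Introduction}

Many lock-free data structures are built around a retry loop. A thread reads a
shared variable, computes a new value, and tries to install it with a
Compare-And-Swap (CAS). If another thread has changed the variable in the
meantime, it starts over. The throughput therefore depends on how the threads
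synchronize.

Atalar, Renaud-Goud and Tsigas~\cite{ART15} analyzed this synchronization for
identical threads, when a retry lasts one unit of time and the work between two
operations lasts $q+r$ units, with $q$ a non-negative integer and $0\le r<1$.
They call an execution of $P$ threads \emph{$(f,P)$-cyclic} if it is periodic
and each thread succeeds once and fails $f$ times per period. Their throughput
estimates are founded on the following result~\cite[Theorem~2]{ART15}.
\begin{quote}
For $r\ne0$, an $(f,P-1)$-cyclic execution that is joined by one more thread
becomes either $(f,P)$-cyclic or $(f+1,P)$-cyclic.
\end{quote}

Our goal is to prove this theorem simply. The difficulty is that the new thread
can change the order in which the threads succeed, and the original proof
follows this reordering retry by retry. We avoid following it. We attach to each
success a non-negative integer, its \emph{lag}, and show that the sequence of
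lags is non-increasing. It is therefore eventually constant, which gives both
the periodicity and the upper bound $f+1$. The lower bound $f$ comes from
counting the successes in one interval.

The argument needs no induction on the number of threads, so it gives more at no
extra cost. Still for $r\neq0$, the execution becomes cyclic whatever the start
times (Theorem~\ref{th:all}), whereas~\cite{ART15} asks for them to be
sufficiently far apart. Moreover, $k$ threads can be added at arbitrary times,
and the number of failures then settles between $f$ and $f+k$
(Theorem~\ref{th:add}). The case $k=1$ is the statement above.

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:ps} describes
the model with an example. All proofs are in Section~\ref{sec:main}; they use no
outside result.

\section{Related Work}
\label{sec:rel}

Alistarh \emph{et al.}~\cite{ACS} studied retry loops under a stochastic
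scheduler, by means of Markov chains. Atalar \emph{et al.}~\cite{ART16} treated
parallel sections of random length. In the model considered here nothing is
random, and the convergence is exact after a finite time.

Aksenov \emph{et al.}~\cite{AAK} predicted the throughput of programs that
alternate parallel sections with critical sections protected by a lock. Their
lock acts as a queue, while in a retry loop a waiting thread can be overtaken.

Molle and Kleinrock~\cite{MK} based a channel access protocol on a second clock,
which stops while the channel is busy. Our change of time in
Section~\ref{sec:set} is the same familiar device, used here only for the
analysis.

The closest work is~\cite{ART15}, which contains the only earlier proof of the
theorem that we know of. That proof introduces well-formed and weakly-formed
seeds, characterizes the former through the gaps between successes, and shows
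that the new thread succeeds. It then separates three cases, the hardest of
which constructs the new order of the threads by merging two competing groups
(Theorem~1 and Lemmas~1--4 there). We need neither the seeds, nor the three
cases, nor the new order. We do borrow two notions. The gaps of~\cite{ART15} are
the differences between our \emph{positions}, and our lag extends its
\emph{lagging time} from cyclic executions to the individual successes of any
execution. What we add is the formula for this lag, its monotonicity, and the
counting argument built on it.

\section{Problem Statement}
\label{sec:ps}

\subsection{Running Program}

We use the model of~\cite[Section~IV]{ART15}. There are $P$ threads, each of
which starts its first retry at a time of its own. Hardware conflicts are
absent, which means that every retry lasts exactly one unit. A retry that starts
at time $t$ performs its Read at $t$ and its CAS at $t+1$, and it fails when a
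successful CAS falls between the two. An execution is thus governed by two
rules.
\begin{description}
\item[(R1)] A retry that starts at $t$ fails if and only if a successful retry
starts in $(t-1,t)$.
\item[(R2)] The next retry of the same thread starts at $t+1$ after a failure,
and at $t+1+q+r$ after a success.
\end{description}
Retries and successes are always dated by their start.

\subsection{Example and Issues}

Table~\ref{tab:ex} lists the first successes of the execution drawn
in~\cite[Figure~7]{ART15}. Three threads run with one failure per success until
a fourth arrives at time $9.875$. Thread $2$ then overtakes thread $1$, and the
number of failures goes up to $3$ and down to $0$ before it settles. So neither
the order of the threads nor the range $\{f,f+1\}$ is preserved during the
transient. The lag, defined in the next section, just drops once.

\begin{table}[h]
\centering\small
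\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{l|ccccccccccc}
success $n$ & 0&1&2&3&4&5&6&7&8&9&10\\ \hline
thread & 0&1&2&0&1&2&3&0&2&1&3\\
time $S_n$ & 0&1.5&3.25&5.125&6.625&8.375&9.875&11.25&12.5&13.75&15\\
failures & 1&1&1&2&3&0&1&1&1&1&1\\ \hline
position $x_n$ & 0&0.5&1.25&2.125&2.625&3.375&3.875&4.25&4.5&4.75&5\\
lag $\ell_n$ & 2&2&2&2&2&1&1&1&1&1&1
\end{tabular}
\caption{An execution with $q=3$ and $r=1/8$. The failures in column $n$ are
those of the thread of success $n$ before it succeeds again.}
\label{tab:ex}
\end{table}

\section{Execution without Hardware Conflict}
\label{sec:main}

After defining the lag, we compute it in Lemma~\ref{lem:formula} and deduce in
Lemma~\ref{lem:mono} that it cannot increase. Theorem~\ref{th:all} follows at
once. Lemmas~\ref{lem:gap} and~\ref{lem:dense} supply the count needed for
Theorem~\ref{th:add}. The last subsection draws the consequences for the
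throughput.

\subsection{Setting}
\label{sec:set}

\subsubsection{Initial Restrictions}

From now on $0<r<1$. The assumption $r\ne0$ cannot simply be dropped: if
$q=r=0$, a thread that succeeds at all integer times starves a thread that
arrives at time $1/2$.

\begin{remark}
\label{rem:ties}
As in~\cite[Remark~2]{ART15}, events of different threads are never
simultaneous, ties being resolved by thread number. Formally, we add
$i\varepsilon$ to all instants of thread $i$, where $\varepsilon$ is a positive
infinitesimal; that is, instants belong to $\mathbb R+\mathbb Z\varepsilon$ with
the lexicographic order. The proofs hold as written in this ordered group, with
limits referring to real parts.
\end{remark}

\begin{remark}
\label{rem:past}
When threads are added to a periodic execution, we extend that execution
periodically into the past. This has no effect on what happens from the first
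arrival on. Successes are then indexed by $\mathbb Z$ instead of
$\mathbb N=\{0,1,\dots\}$. Statements about general executions cover both cases.
\end{remark}

\subsubsection{Notations and Definitions}

\begin{definition}[\cite{ART15}]
An execution of $P$ threads is \emph{$(f,P)$-cyclic} if it is periodic with
shortest period $1+q+r+f$, and each thread succeeds exactly once per period. An
execution \emph{becomes} $(f,P)$-cyclic if it coincides with such an execution
from some time on.
\end{definition}

Let $(S_n)$ be the increasing sequence of the times of all successes. It does
not end, since every failure is caused by a success less than one unit earlier.

\begin{definition}
An instant $t$ is \emph{blocked} if some $S_m$ lies in $[t-1,t)$, and
\emph{free} otherwise. Its \emph{reduced time} is
\[ c(t)=t-\nu(t),\qquad\text{where }\nu(t)=\min\{m: S_m\ge t\}. \]
The \emph{position} of success $n$ is $x_n=c(S_n)=S_n-n$. We write $N(a,b)$ for
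the number of positions in the open interval $(a,b)$.
\end{definition}

In other words, the reduced time discounts one unit for each success.

\begin{property}
\label{pr:basic}
A retry succeeds if and only if it starts at a free instant. The sequence
$(x_n)$ is strictly increasing, and
\begin{equation}
\label{eq:step}
c(t)-c(t-1)=\begin{cases}1&\text{if $t$ is free,}\\
0&\text{if $t$ is blocked.}\end{cases}
\end{equation}
\end{property}
\begin{proof}
No retry starts exactly at $S_m+1$: the thread of success $m$ is then entering
its parallel section, and Remark~\ref{rem:ties} excludes the others. So the
first claim is (R1). In particular $S_{n+1}$ is free, hence $S_{n+1}>S_n+1$,
which means $x_{n+1}>x_n$. Finally, $\nu(t)-\nu(t-1)$ counts the successes in
$[t-1,t)$. There is one if $t$ is blocked, and none otherwise.
\end{proof}

\begin{definition}
Let $n'$ be the first success after $n$ by the same thread, when there is one.
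The \emph{lag} of success $n$, or of its position, is the number $\ell_n$ such
that
\[ x_{n'}=x_n+r+\ell_n. \]
\end{definition}

The lag is an integer by (R2), and it is non-negative because $x_{n'}>x_n$ and
$r<1$. In an $(f,P)$-cyclic execution we have $n'=n+P$ and
$S_{n'}-S_n=1+q+r+f$, so
\begin{equation}
\label{eq:cyc}
\ell_n=q+1+f-P.
\end{equation}

\subsection{Cyclic Executions}

\begin{lemma}
\label{lem:live}
Every sequence $t,t+1,t+2,\dots$ contains infinitely many free instants. Hence
every thread succeeds infinitely often, and $\ell_n$ is defined for all $n$.
\end{lemma}
\begin{proof}
Some thread succeeds infinitely often, and its position advances by at least $r$
each time. Thus $x_n\to\infty$. For large $u$ and $m=\nu(u)$ we have
$u>S_{m-1}$, so $c(u)>x_{m-1}-1$. Therefore $c(u)\to\infty$ as $u\to\infty$, and
Equation~\eqref{eq:step} gives the first claim. By Property~\ref{pr:basic},
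every retry loop then ends.
\end{proof}

\begin{lemma}
\label{lem:formula}
The lag $\ell_n$ is the smallest $j\in\mathbb N$ such that
\[ j+N(x_n,\,x_n+r+j)\ge q. \]
\end{lemma}
\begin{proof}
Let $t_i=S_n+1+r+i$, and let $i_0<i_1<\cdots$ be the indices $i\ge0$ for which
$t_i$ is free. Since $S_n<t_{-1}<S_{n+1}$, we have $c(t_{-1})=x_n+r-1$. By
Equation~\eqref{eq:step},
\begin{equation}
\label{eq:free}
c(t_{i_j})=x_n+r+j.
\end{equation}
Let $m=\nu(t_{i_j})$. Expanding the left-hand side of~\eqref{eq:free} gives
$i_j=j+(m-n-1)$. As $t_{i_j}$ is free, we have $S_{m-1}+1<t_{i_j}\le S_m$, that
is, $x_{m-1}<x_n+r+j\le x_m$. So exactly $m-n-1$ positions lie in
$(x_n,x_n+r+j)$, and
\[ i_j=j+N(x_n,\,x_n+r+j). \]
The thread of success $n$ tries at $t_q,t_{q+1},\dots$ until it meets a free
instant. It thus succeeds at $t_{i_j}$ for the smallest $j$ with $i_j\ge q$.
By~\eqref{eq:free}, this $j$ is $\ell_n$.
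\end{proof}

\begin{lemma}
\label{lem:mono}
For all $n$, $\ell_{n+1}\le\ell_n$.
\end{lemma}
\begin{proof}
The interval $(x_n,x_n+r+\ell_n)$ ends at $x_{n'}$, so its positions are
$x_{n+1},\dots,x_{n'-1}$. The interval $(x_{n+1},x_{n+1}+r+\ell_n)$ ends after
$x_{n'}$, so it contains $x_{n+2},\dots,x_{n'}$, which are just as many. The
value $j=\ell_n$ satisfies the inequality of Lemma~\ref{lem:formula} for $n$,
hence also for $n+1$.
\end{proof}

\begin{theorem}
\label{th:all}
Assume $r\ne0$. Whatever the start times, an execution of $P$ threads becomes
$(f^*,P)$-cyclic, where $f^*=\ell^*+P-1-q$ and $\ell^*$ is its smallest lag.
\end{theorem}
\begin{proof}
The lags are non-negative integers, so by Lemma~\ref{lem:mono} they are
eventually equal to $\ell^*$. The positions of each thread then form an infinite
arithmetic progression of step $r+\ell^*$. For large $n$, the interval
$[x_n,x_{n'})$ has length $r+\ell^*$, and thus contains exactly one position of
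each thread. Hence $n'=n+P$, and
\[ S_{n'}-S_n=P+r+\ell^*=1+q+r+f^*. \]
From some time on, every thread therefore repeats one success, one parallel
section and $f^*$ failures. No period is shorter, since a thread succeeds only
once in this one.
\end{proof}

It remains to compare $f^*$ with the number of failures before the new threads
arrive. We show that failures force the positions to be dense, and that this
density is never lost.

\begin{lemma}
\label{lem:gap}
If success $n$ ends a retry loop with $f$ failures, then $x_n-x_{n-f}<1$.
\end{lemma}
\begin{proof}
By (R1), each of the $f$ disjoint intervals $(S_n-i-1,S_n-i)$, $1\le i\le f$,
contains a success. Hence $S_{n-f}>S_n-f-1$, which is the claim.
\end{proof}

\begin{lemma}
\label{lem:dense}
If threads are added to a cyclic execution with $f$ failures per success, then
every interval $I=[y-1,y)$ contains at least $f$ positions of the resulting
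execution.
\end{lemma}
\begin{proof}
Fix a success $n_0$ that ends before the first arrival. Suppose first that
$y\le x_{n_0}$, and let $n\le n_0$ be the first index with $x_n\ge y$.
Lemma~\ref{lem:gap} gives $x_{n-f}>y-1$, so $I$ contains
$x_{n-f},\dots,x_{n-1}$.

For general $y$, consider the translates $I_j=I-r-j$, $j\in\mathbb N$. Take the
smallest $j$ such that all positions in $I_j$ have lag at most $j$. It exists
because the lags are constant in the far past and never increase. All positions
in $I_j$ then have lag exactly $j$. This is clear if $j=0$. If $j>0$, some
position in $I_{j-1}$ has lag at least $j$, and by Lemma~\ref{lem:mono} so do
the positions in $I_j$, which lie to its left.

Consequently, adding $r+j$ to a position in $I_j$ yields a position in $I$. So
$I$ contains at least as many positions as $I_j$, which is $I$ moved left by at
least $r$. Finitely many such moves lead to the first case.
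\end{proof}

\begin{theorem}
\label{th:add}
Assume $r\ne0$ and $1\le k<P$. If $k$ threads are added, at arbitrary times, to
an $(f,P-k)$-cyclic execution, then the execution becomes $(f^*,P)$-cyclic with
$f\le f^*\le f+k$. In particular, for $k=1$ it becomes $(f,P)$-cyclic or
$(f+1,P)$-cyclic.
\end{theorem}
\begin{proof}
Let $\ell^*$ and $f^*$ be given by Theorem~\ref{th:all}. By
Equation~\eqref{eq:cyc}, the lags in the far past are equal to
$\ell=q+1+f-(P-k)$. Hence
\[ f^*=f+k-(\ell-\ell^*)\le f+k. \]
If $\ell^*=\ell$, then $f^*=f+k$ and we are done.

Otherwise there is a first index $n$ with $\ell_n=\ell^*$. We count the
positions in
\[ J=[x_n-1,\,x_{n'}),\qquad\text{where }x_{n'}=x_n+r+\ell^*. \]
Those below $x_n$ have lag at least $\ell^*+1$, and the others have lag
$\ell^*$. In both cases the next position of the same thread is at least
$x_{n'}$. So no thread has two positions in $J$, and $J$ contains at most $P$
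positions.

On the other hand, $J$ contains at least $f$ positions below $x_n$ by
Lemma~\ref{lem:dense}, then $x_n$ itself, and at least $q-\ell^*$ positions
above $x_n$ by Lemma~\ref{lem:formula}. Thus $f+1+q-\ell^*\le P$, that is,
$f\le f^*$.
\end{proof}

\subsection{Throughput Bounds}

The bounds below, their derivation by summing gaps, and the evenly spaced
example are due to~\cite[Lemmas~7--9]{ART15}, where they concern cyclic
executions. Theorem~\ref{th:all} extends the bounds to all start times.

\begin{corollary}
Assume $r\ne0$. Whatever the start times, the long-run number of successes per
unit of time is $P/(1+q+r+f)$, for an integer $f$ such that
\[ f\ge\max(0,P-1-q)\qquad\text{and}\qquad f\,(q+1+f-P+r)<P. \]
Conversely, an $(f,P)$-cyclic execution exists for every such $f$.
\end{corollary}
\begin{proof}
Write $L=q+1+f-P+r$. For the first claim take $f=f^*$, so that $L=r+\ell^*$. The
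lower bound says that $f^*$ and $\ell^*$ are non-negative. For large $n$ we have
$x_{n+P}=x_n+L$, so the sum of $x_n-x_{n-f}$ over $P$ consecutive large values
of $n$ is $fL$. Each term is less than $1$ by Lemma~\ref{lem:gap}, hence $fL<P$.

Conversely, take any strictly increasing real sequence $(x_n)_{n\in\mathbb Z}$
with $x_{n+P}=x_n+L$ and $x_n-x_{n-f}<1$, for instance $x_n=nL/P$. Let thread
$n\bmod P$ fail at $S_n-f,\dots,S_n-1$ and succeed at $S_n=x_n+n$. Rule (R2)
holds because $S_{n+P}-S_n=1+q+r+f$. Rule (R1) holds at the successes because
$S_n>S_{n-1}+1$. It holds at the failures because, for $1\le i\le f$, the
inequalities $0<x_n-x_{n-i}<1$ place $S_{n-i}$ in $(S_n-i-1,S_n-i)$. These
inequalities are strict, so tie-breaking does not affect them.
\end{proof}

Together, Lemma~\ref{lem:gap} and the second half of this proof also recover the
gap criterion of~\cite[Theorem~1]{ART15} in the following form. A round-robin
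schedule of disjoint successes with period $1+q+r+f$ is an execution if and only
if $x_n-x_{n-f}<1$ for all $n$.

\section{Conclusion}

For identical threads with unit retries and a constant parallel section of
non-integer length, the convergence to a cyclic execution comes down to the
monotonicity of one integer sequence. This gives a short proof of the theorem of
Atalar, Renaud-Goud and Tsigas, and removes the need to start the threads one at
a time. Lemma~\ref{lem:mono} compares successes of different threads, so it
relies on their having the same $q$ and $r$. Threads with different parallel
sections, and retries whose length varies with hardware conflicts, lie outside
its scope.

\end{document}
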